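# Conditional Mean and Variance Cannot Be Replaced: Finite-Rank Independence Tests for Linear Non-Gaussian Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Two linear mixtures of independent non-Gaussian sources are independent once one of them has constant conditional mean and variance given the other. The LiNGIC test uses this fact to put a quadratic kernel on one variable, at the price of sensitivity to heavy tails. We ask which other finite sets of features could be used. Among continuous features of subexponential growth the answer is complete: a finite set works if and only if, together with the constants, it spans $y$ and $y^2$. For every other set we construct three sources with analytic densities whose mixtures satisfy the criterion exactly, yet share a nearly fair bit with probability arbitrarily close to one. Symmetrizing the test does not help. The growth condition and the number three are both optimal. We also classify the bounded translation-invariant kernels that work, and show that a $d$-dimensional variable needs exactly $d+1$ continuous features.

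## 1 Introduction

Causal discovery in linear non-Gaussian models rests on independence tests between linear mixtures of the same sources, such as a regressor and a residual (Shimizu et al., 2011). A general kernel test such as HSIC compares infinitely many features of each variable. Li et al. (2026) showed that, in this model, two features of one variable suffice: if $\mathbb E(Y\mid X)$ and $\mathbb E(Y^2\mid X)$ are constant, then $X\perp\!\!\!\perp Y$. Their statistic LiNGIC accordingly pairs a Gaussian kernel with a quadratic one.

They also report that the quadratic kernel is unstable on heavy-tailed data. The usual remedy would be to replace $y^2$ by $|y|$, a Huber loss or $\log\cosh y$. One might instead use a long list of threshold indicators or Fourier features. Which of these choices still characterize independence?

We show that none does. Subexponential features cannot compensate for the absence of $y$ or $y^2$, however many of them are used. The obstruction comes from discrete Gaussian sources. Their sum and difference depend on each other through a single bit, and an extra source can hide that bit from every finite list of such features that does not span both $y$ and $y^2$.

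The paper makes three contributions.

- We classify the subexponential finite-rank kernels that characterize independence of linear mixtures, in one-sided and symmetrized form. All kernels that fail do so on strongly dependent pairs (Theorems 4.1 and 4.2).
- We show that the growth condition and the number of sources cannot be improved (Proposition 4.4).
- We determine which bounded translation-invariant kernels can be used instead, without moment assumptions, and how many features a vector needs (Theorems 4.5 and 4.6).

## 2 Background

**Problem Definition.** A *linear non-Gaussian pair* is
$$X=\sum_{j=1}^m b_j\varepsilon_j,\qquad Y=\sum_{j=1}^m a_j\varepsilon_j,$$
where the sources $\varepsilon_j$ are independent, non-Gaussian and of finite variance. Their means are arbitrary, and constants count as Gaussian. A source is *shared* if $a_j\ne0$ and $b_j\ne0$.

A *feature space* is a finite-dimensional space $V$ of real Borel functions on $\mathbb R$ that contains the constants. We write $Y\perp_V X$ if, for every $g\in V$, the variable $g(Y)$ is integrable and $\mathbb E[g(Y)\mid X]$ is almost surely constant.

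**Definition 2.1.** A feature space $V$ is

- *determining* if $Y\perp_V X$ implies $X\perp\!\!\!\perp Y$ for every linear non-Gaussian pair;
- *subexponential* if $\sup_y|g(y)|e^{-c|y|}<\infty$ for all $g\in V$ and $c>0$;
- *deficient* if at least one of $y$ and $y^2$ is not equal, Lebesgue almost everywhere, to any member of $V$.

**Kernel Criteria.** Let $\phi$ be the feature map of a Gaussian kernel and $\psi$ that of a kernel $l$. Put
$$C_l(X,Y)=\|\mathbb C\mathrm{ov}(\phi(X),\psi(Y))\|_{\mathcal{HS}}^2 .$$
Suppose $l(y,y')=\sum_{i=1}^K g_i(y)g_i(y')$ with each $g_i(Y)$ integrable, and let $V=\operatorname{span}\{1,g_1,\dots,g_K\}$. The Gaussian kernel embeds finite signed measures injectively, so $C_l(X,Y)=0$ exactly when $Y\perp_V X$. LiNGIC is $C_l(X,Y)+C_l(Y,X)$ for the quadratic kernel.

**Known Results.** We use Cramér's theorem that independent summands of a Gaussian variable are Gaussian, and the following two facts.

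**Lemma 2.2** ($\alpha$-decomposition; see Kagan et al., 1973). *Let $f_1,\dots,f_s$ be characteristic functions and $\alpha_1,\dots,\alpha_s>0$. If $\sum_j\alpha_j\log f_j$ is a polynomial of degree at most two near the origin, then every $f_j$ is Gaussian.*

**Theorem 2.3** (Li et al., 2026, Theorem 4.2 and its proof). *If a linear non-Gaussian pair has constant $\mathbb E(Y\mid X)$ and $\mathbb E(Y^2\mid X)$, then it has no shared source, and so $X\perp\!\!\!\perp Y$.*

## 3 Motivation

Bounded sources suggest that only the convexity of $y^2$ matters. Let $g$ be strictly convex and $V=\operatorname{span}\{1,y,g\}$. Suppose all sources are bounded and $Y\perp_V X$. Write $Y=Y_{\rm sh}+A$, where $Y_{\rm sh}$ collects the shared sources. Condition on $X>x$ and let $x$ increase to the top of the support of $X$. This pins every shared source to an endpoint, so the conditional law of $Y$ tends to that of $c+A$ for a constant $c$. Therefore $c=\mathbb EY_{\rm sh}$ and $\mathbb Eg(c+A)=\mathbb Eg(Y_{\rm sh}+A)$. By strict Jensen, no source is shared.

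The conclusion fails for unbounded sources. Let $U,U'$ be i.i.d. on $\mathbb Z$ with $\mathbb P(U=n)\propto w^{n^2}$, and put $X=U+U'$ and $Y=U-U'$. The joint mass function is proportional to
$$w^{x^2/2}\,w^{y^2/2}\,\mathbf 1\{x\equiv y \bmod 2\}.$$
So $Y$ has just two conditional laws given $X$, and both are symmetric. The fourth moments of the even and odd laws are about $0.31$ and $1.01$ at $w=0.1$, and about $2.47$ and $1.64$ at $w=0.3$. They agree at an intermediate value, $w\approx0.193$. For that value $\mathbb E(Y\mid X)$ and $\mathbb E(Y^4\mid X)$ are constant, although $X$ and $Y$ always have the same parity.

Here one free parameter solves one equation. A general feature space imposes many equations, and we solve them by choosing the law of a third source. The difficulty is to make the solution a *positive* measure.

## 4 Method

### 4.1 Characterization of Determining Feature Spaces

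**Theorem 4.1.** *Let $V$ and $W$ be subexponential feature spaces of continuous functions.*

*(i) $V$ is determining if and only if it contains $y$ and $y^2$.*

*(ii) The conditions $Y\perp_V X$ and $X\perp_W Y$ together imply independence for all linear non-Gaussian pairs if and only if at least one of $V,W$ contains both $y$ and $y^2$.*

Sufficiency is Theorem 2.3. Necessity follows from the next result, which also allows discontinuous features.

**Theorem 4.2** (Hidden bit). *Let $V$ be subexponential and deficient, and let $0<\eta<1/4$. There are independent non-Gaussian sources, with positive real-analytic densities and sub-Gaussian tails, such that*
$$X=\varepsilon_1+\varepsilon_2,\qquad Y=\varepsilon_1-\varepsilon_2+\varepsilon_3$$
*satisfy $Y\perp_V X$, while for some Borel sets $D,D'$,*
$$\mathbb P(X\in D,\ Y\in D')\ge\tfrac12-\eta,\qquad \mathbb P(X\notin D,\ Y\notin D')\ge\tfrac12-\eta. \tag{1}$$
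*Any one of the following can be arranged in addition.*

*(a) $X$ and $Y$ are uncorrelated.*

*(b) If $V$ is invariant under $g(y)\mapsto g(-y)$, all sources are symmetric about zero. If also $y\in V$, then (a) holds at the same time.*

*(c) Given another deficient subexponential space $W$, we have $X\perp_W Y$ as well, after adding a fourth such source to $X$.*

Under independence the two probabilities in (1) have product at most $1/16$. Hence the pair is dependent.

*Proof sketch.* Take two discrete Gaussians, and let $\nu$ be the difference between the two conditional laws of their difference. We need a probability measure that annihilates $s\mapsto\int g(s+y)\,\nu(dy)$ for every $g\in V$.

Let the width $\sigma$ tend to zero with lattice spacing $\pi\sigma^2/\delta$. After normalization, $\hat\nu(u)$ tends to $i\sinh\delta u$ or to $\cosh\delta u-1$, depending on the offset of the lattice. These are first and second differences with *imaginary* step $i\delta$. Convolution with one or two logistic densities of width of order $\delta$ turns them into exact derivatives.

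Deficiency provides a signed measure of total mass one that annihilates the relevant derivatives of the smoothed features. For large $\delta$, the same logistic convolution makes this measure positive. A convexity argument then turns the limiting solution into an exact one with finitely many atoms, placed so that the parity can still be read from $Y$. Appendix A gives the full proof. $\square$

*Remark* 4.3. The theorem covers $\operatorname{span}\{1,y,|y|^p\}$ for every positive $p\ne2$, the Huber and $\log\cosh$ features, and every finite set of bounded features. It also covers $\operatorname{span}\{1,y,y^3,y^4,\dots,y^N\}$ for every $N$. On the pairs it produces, the empirical cross-covariance operator is $O_P(n^{-1/2})$. The statistic $n\widehat C_l$ thus stays bounded in probability, as it does under the null.

### 4.2 Sharpness of the Assumptions

**Proposition 4.4.** *(i) For every $c\ne0$, the deficient space $\operatorname{span}\{1,e^{cy},ye^{cy},y^2e^{cy}\}$ is determining.*

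*(ii) Let $V=\operatorname{span}\{1,y,y^3,y^4,y^6\}$. For pairs with at most two sources, $Y\perp_V X$ implies $X\perp\!\!\!\perp Y$.*

So Theorem 4.1 fails if any positive exponential rate of growth is allowed, and Theorem 4.2 fails with two sources.

### 4.3 Bounded Kernels and Vectors

By Theorem 4.2, a bounded kernel needs infinite rank. It need not be characteristic.

**Theorem 4.5.** *Let $l(y,y')=\int e^{i\omega(y-y')}\Lambda(d\omega)$, where $\Lambda$ is a finite symmetric measure. Then $C_l(X,Y)=0$ implies independence for all linear non-Gaussian pairs if and only if $0$ is an accumulation point of $\operatorname{supp}\Lambda$. In that case the implication holds with no moment assumption on the sources.*

Now allow $a_j\in\mathbb R^d$ and $b_j\in\mathbb R^{d'}$, with the sources still scalar. The quadratic kernel has $d(d+3)/2$ nonconstant features, and applying Theorem 2.3 to each coordinate uses $2d$.

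**Theorem 4.6.** *If $\mathbb E(Y\mid X)$ and $\mathbb E(\|Y\|^2\mid X)$ are constant, then $X\perp\!\!\!\perp Y$. No $d$ continuous functions on $\mathbb R^d$, of any growth, can replace these $d+1$ features.*

## 5 Related Works

Characterizing distributions by regression is a classical subject. Laha (1956) studied linear regression of one linear form on another, and Gordon (1973) studied cubic statistics. Theorem 5.7.1 of Kagan et al. (1973) treats linear forms with linear regression and constant conditional variance, and Li et al. (2026) adapt it to obtain Theorem 2.3. These last two results are the closest to ours. They prove that one particular set of features suffices, and the first half of Theorem 4.6 is a direct extension of their argument. We know of no earlier converse ranging over all features.

For unrestricted distributions, characteristic translation-invariant kernels on both variables give a consistent test, while a characteristic kernel on one variable does not suffice (Gretton, 2015). Such a kernel is characteristic exactly when its spectral measure has full support (Sriperumbudur et al., 2010). The standard proof of the Darmois–Skitovich theorem is local, so it already covers spectra containing an interval around zero. Theorem 4.5 gives the exact condition. Tests with finitely many features include random Fourier approximations (Zhang et al., 2018) and the fitted scale and quantile features of Averin et al. (2026). Mesters et al. (2026) study causal discovery under mean independence. Bieniek et al. (2026) single out the variance among dispersion measures in a different setting, that of Gaussian vectors conditioned on intervals.

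Several of our tools are borrowed. The parity decomposition is the classical addition formula for theta functions, which Regev and Stephens-Davidowitz (2017) use for Gaussians on lattices. Inverting a logistic convolution by imaginary shifts belongs to the theory of convolution transforms (Hirschman and Widder, 1955). The lower bound in Theorem 4.6 parallels topological bounds on the size of Korovkin systems (Shashkin, 1962).

## 6 Application in Causal Discovery

A residual test accepts the unconfounded model $X\to Z$ when $Z-\theta X$ appears independent of $X$, where $\theta=\mathbb C\mathrm{ov}(X,Z)/\mathbb V\mathrm{ar}(X)$. With deficient features it can certify an effect that does not exist.

**Corollary 6.1.** *For every deficient subexponential $V$ there is a linear non-Gaussian model in which $X$ and $Z$ have one hidden common cause and neither causes the other, yet $\theta=1$ and $(Z-\theta X)\perp_V X$. If $V$ contains $y$ and is invariant under reflection, all variables can be taken centered.*

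*Proof.* Take the sources of Theorem 4.2(a), or of (b) for the last claim. Set $X=\varepsilon_1+\varepsilon_2$ and $Z=2\varepsilon_1+\varepsilon_3$. Then $Z-X=Y$, which is uncorrelated with $X$. $\square$

## 7 Conclusion and Discussion

Among continuous subexponential features, those of LiNGIC span the unique minimal space that characterizes independence of linear mixtures. A finite-rank test in this class therefore has square-integrable features only if $\mathbb EY^4<\infty$. To remove that requirement one must accept missed alternatives or move to infinite rank, as in Theorem 4.5.

These are population statements about features fixed in advance. Theorem 4.2(b) accommodates centering for reflection-invariant spaces, but we do not treat features rescaled or learned from the data. The hidden bit also lives at a fine scale, so a characteristic kernel with fixed bandwidth may need very many samples to detect it.

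# Appendix

**Organization of Appendices**

- Section A: Proof of the main result.
- Section B: Proofs of the sharpness results and extensions.

## A Proof of the Main Result

We write $\hat\mu(u)=\int e^{iuy}\mu(dy)$, and $\gamma$ denotes the standard Gaussian density.

### A.1 Discrete Gaussian Pairs

Given $\delta,\sigma>0$, put
$$h=\pi\sigma^2/\delta,\qquad q=e^{-\delta^2/(2\sigma^2)}.$$
For $\beta\in\{0,\frac12\}$, let $P_\beta^\pm$ be the law on
$$\Gamma_\beta^\pm=\{h(n+\beta): n\in\mathbb Z,\ (-1)^n=\pm1\}$$
with masses proportional to $e^{-y^2/(2\sigma^2)}$. Put $\nu_\beta=P_\beta^+-P_\beta^-$. Both $P_0^\pm$ are symmetric, while reflection exchanges $P_{1/2}^+$ and $P_{1/2}^-$.

Fix $\alpha,\beta\in\{0,\frac12\}$. Let $U\in h(\mathbb Z+\frac{\alpha+\beta}2)$ and $U'\in h(\mathbb Z+\frac{\alpha-\beta}2)$ be independent, with masses proportional to $e^{-u^2/\sigma^2}$. Then
$$X_0=U+U'=h(n+\alpha),\qquad Y_0=U-U'=h(n'+\beta),$$
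where $(n,n')$ ranges over all pairs of integers of equal parity. Put $S=(-1)^n$. Since $U^2+U'^2=(X_0^2+Y_0^2)/2$,
$$\text{given } S=\pm1,\qquad (X_0,Y_0)\sim P_\alpha^\pm\otimes P_\beta^\pm. \tag{2}$$

Poisson summation gives, for complex $u$,
$$\sum_{y\in\Gamma_\beta^\pm}e^{-y^2/(2\sigma^2)}e^{iuy}=\frac{\sigma\sqrt{2\pi}}{2h}\,e^{-\sigma^2u^2/2}\,T_\beta^\pm(u),\qquad T_\beta^\pm(u)=\sum_{n\in\mathbb Z}(\pm1)^nq^{n^2}e^{n(\delta u+i\pi\beta)}. \tag{3}$$
For fixed $\delta$, we have $q\to0$ as $\sigma\to0$. Since $\mathbb P(S=\pm1)$ is proportional to $T_\alpha^\pm(0)T_\beta^\pm(0)$, it follows that
$$\mathbb P(S=1)\to\tfrac12. \tag{4}$$

### A.2 Useful Lemmas

The logistic density $\lambda_c(y)=\frac{\pi}{4c}\operatorname{sech}^2\frac{\pi y}{2c}$ has Fourier transform $cu/\sinh(cu)$. For $r\in\{1,2\}$ we make the following choices.

| $r$ | $\beta$ | $M$ | $c_r$ |
|---|---|---|---|
| $1$ | $1/2$ | $\lambda_\delta*\gamma$ | $\delta$ |
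| $2$ | $0$ | $\lambda_{\delta/2}*\lambda_{\delta/2}*\gamma$ | $\delta^2/2$ |

Since $|(\log\lambda_c)'|\le\pi/c$, we have $\lambda_c(y-z)\le e^{\pi|z|/c}\lambda_c(y)$. Convolution with a density preserves this inequality, so in both cases
$$e^{-2\pi|z|/\delta}\le \frac{M(y-z)}{M(y)}\le e^{2\pi|z|/\delta}. \tag{5}$$

**Lemma A.1.** *For fixed $\delta$, as $\sigma\to0$,*
$$\sup_y\ e^{|y|/\delta}\,\Big|\frac{(\nu_\beta*M)(y)}{4q}+c_r\gamma^{(r)}(y)\Big|\to0 .$$

*Proof.* Work in the strip $|\operatorname{Im}u|\le1/\delta$ and write $x=\operatorname{Re}u$. Constants may depend on $\delta$. The inequality $|n|\delta|x|\le x^2/4+n^2\delta^2$ gives, for small $q$,
$$T_\beta^\pm(u)=1\pm2q\cosh(\delta u+i\pi\beta)+O(q^4e^{x^2/4}),$$
and also $\cosh(\delta u+i\pi\beta)=O(e^{x^2/4})$. By (3), the transform of $P_\beta^\pm$ is $e^{-\sigma^2u^2/2}T_\beta^\pm(u)/T_\beta^\pm(0)$. Hence
$$\frac{\hat\nu_\beta(u)}{4q}=e^{-\sigma^2u^2/2}\Big[\cosh(\delta u+i\pi\beta)-\cos\pi\beta+O(qe^{x^2/4})\Big].$$
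The main term in the bracket is $i\sinh\delta u$ for $r=1$ and $2\sinh^2(\delta u/2)$ for $r=2$. Multiplying by $\hat M$ gives, pointwise,
$$\frac{\hat\nu_\beta(u)\hat M(u)}{4q}\to-c_r(-iu)^re^{-u^2/2}.$$
The limit is the transform of $-c_r\gamma^{(r)}$.

The function $\hat M$ is holomorphic and $O(e^{-x^2/2})$ on the strip. So the difference $\Delta_\sigma$ between the two sides is holomorphic and $O(e^{-x^2/4})$, uniformly for small $\sigma$. Move the contour in the Fourier inversion formula to $\operatorname{Im}u=-\operatorname{sign}(y)/\delta$. This bounds the supremum in the lemma by
$$\frac1{2\pi}\max_\pm\int|\Delta_\sigma(x\pm i/\delta)|\,dx,$$
which tends to zero by dominated convergence. $\square$

Now let $V$ be subexponential and deficient. Let $r\in\{1,2\}$ be the least exponent for which $y^r$ is not a.e. equal to a member of $V$, and take $\beta,M,c_r$ from the table. Let $V_0\subset V$ consist of the members that are a.e. polynomials of degree less than $r$. Choose a basis $G=(g_1,\dots,g_K)$ of a complement of $V_0$ in $V$, and put
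$$F(s)=\int G(s+y)\,\nu_\beta(dy)\in\mathbb R^K .$$

**Lemma A.2** (Oscillation). *For every sufficiently large $\delta$, and then every sufficiently small $\sigma$, the set $\{s: v\cdot F(s)>0\}$ has positive Lebesgue measure for all unit vectors $v\in\mathbb R^K$.*

*Proof.* *1) Linear independence.* Put
$$H(z)=\int G(z+y)\gamma^{(r)}(y)\,dy=(-1)^r(G*\gamma)^{(r)}(z).$$
We claim that $1,H_1,\dots,H_K$ are linearly independent. Suppose $v\cdot H$ is constant for some $v\ne0$. Then $(v\cdot G)*\gamma$ is a polynomial of degree at most $r$, so it equals $p*\gamma$ for a polynomial $p$ of degree at most $r$. Thus
$$\int(v\cdot G-p)(y)\,e^{-y^2/2}e^{zy}\,dy=0$$
for all real $z$, and by analyticity for all complex $z$. It follows that $v\cdot G=p$ a.e. If $\deg p=r$, this contradicts the choice of $r$. Otherwise $v\cdot G\in V_0$, which contradicts the choice of $G$.

*2) Signed solutions.* By the claim there are points $z_0,\dots,z_K$ such that the vectors $(1,H(z_j))$ form a basis of $\mathbb R^{K+1}$. For each unit vector $v$, solve
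$$\sum_jw_j=1,\qquad\sum_jw_jH(z_j)=-v .$$
The weights $w_j=w_j(v)$ are bounded uniformly in $v$. Neither they nor the $z_j$ depend on $\delta$ or $\sigma$.

*3) Positivity.* Put $\mu_v(s)=\sum_jw_jM(s-z_j)$. By (5),
$$\mu_v(s)\ge M(s)\Big[1-\sum_j|w_j|\big(e^{2\pi|z_j|/\delta}-1\big)\Big].$$
For all large $\delta$ this is positive for every $s$ and $v$. Fix such a $\delta$.

*4) Passage to the limit.* Since $G$ is subexponential, Fubini's theorem and Lemma A.1 give, uniformly in $v$,
$$\frac1{4q}\int F(s)\mu_v(s)\,ds=\sum_jw_j\int G(z_j+y)\frac{(\nu_\beta*M)(y)}{4q}\,dy\ \longrightarrow\ -c_r\sum_jw_jH(z_j)=c_rv .$$
So for small $\sigma$ we have $\int(v\cdot F)\,\mu_v>0$ for every unit $v$. As $\mu_v$ is a positive density, the lemma follows. $\square$

### A.3 Proof of Theorem 4.2

Choose either value of $\alpha$. Fix $\delta$ and then $\sigma$ so that Lemma A.2 applies and, by (4), $|\mathbb P(S=1)-\frac12|\le\eta/2$.

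*1) An exact solution.* The function $F$ is Borel and of subexponential growth. Put $F_\tau(s)=\mathbb EF(s+\sqrt3\,\tau\zeta)$ with $\zeta\sim\mathcal N(0,1)$. As $\tau\to0$, $F_\tau\to F$ at every Lebesgue point of $F$, hence almost everywhere.

An i.i.d. Gaussian sequence $s_1,s_2,\dots$ almost surely has three properties:

- every $s_j$ is a Lebesgue point of $F$;
- the numbers $\pm s_1,\pm s_2,\dots$ are pairwise incongruent modulo $h$;
- the vectors $F(s_j)$ are dense in the support of the law of $F(\zeta)$.

Fix such a sequence. By Lemma A.2, each unit vector $v$ has $v\cdot F(s_j)>0$ for some $j$. Compactness of the sphere gives $N\ge2$ with
$$\min_{\|v\|=1}\ \max_{j\le N}\ v\cdot F(s_j)>0 .$$
The same inequality holds for $F_\tau$ when $\tau$ is small. The origin is then interior to the convex hull of $F_\tau(s_1),\dots,F_\tau(s_N)$. Hence there are positive probabilities $p_j=p_j(\tau)$ with
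$$\sum_{j\le N}p_jF_\tau(s_j)=0. \tag{6}$$
If $K=0$, take $N=2$ and $p_1=p_2=\frac12$. Let $A$ take the value $s_j$ with probability $p_j$.

*2) The sources.* Let $U,U',A$ and standard Gaussians $\zeta_1,\zeta_2,\zeta_3$ be independent. Put
$$\varepsilon_1=U+\tau\zeta_1,\qquad\varepsilon_2=U'+\tau\zeta_2,\qquad\varepsilon_3=A+\tau\zeta_3 .$$
These have positive analytic densities and sub-Gaussian tails. They are non-Gaussian by Cramér's theorem. The mixtures are
$$X=X_0+\tau(\zeta_1+\zeta_2),\qquad Y=Y_0+A+\tau(\zeta_1-\zeta_2+\zeta_3).$$
The two Gaussian terms are independent, so (2) shows that $X$ and $Y$ are independent given $S$.

*3) Constant regressions.* The left side of (6) equals $\mathbb E[G(Y)\mid S=1]-\mathbb E[G(Y)\mid S=-1]$. The corresponding difference also vanishes for $g\in V_0$: the variable $Y$ has a density given $S$, and $\mathbb E(Y_0\mid S)=0$ when $r=2$. So $\mathbb E[g(Y)\mid S]$ is constant for all $g\in V$. By conditional independence it equals $\mathbb E[g(Y)\mid X,S]$. Hence $Y\perp_V X$.

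*4) The shared bit.* The two sets $\bigcup_{j\le N}(s_j+\Gamma_\beta^\pm)$ are discrete, $2h$-periodic and, by incongruence, disjoint. They lie at a positive distance that does not depend on $\tau$. When $S=\pm1$, the variable $Y_0+A$ lies in the corresponding set.

Let $D'$ consist of the points closer to the $+$ set than to the $-$ set. Define $D$ in the same way from $\Gamma_\alpha^\pm$. As $\tau\to0$, each of the events $\{X\in D\}$ and $\{Y\in D'\}$ differs from $\{S=1\}$ with probability tending to zero, whatever the weights $p_j$. This gives (1) for small $\tau$.

*5) The additional properties.* For (a), take $\alpha=0$. Then $\mathbb E(X\mid S)=0$, and conditional independence gives $\mathbb C\mathrm{ov}(X,Y)=0$.

For (b), take $\alpha=\beta$, so that $U$ and $U'$ are symmetric. Reflection preserves $V$ and sends $\nu_\beta$ to $\pm\nu_\beta$. So step 3 also holds for $-A$, and therefore for $A$ multiplied by an independent random sign. Step 4 applies to the atoms $\pm s_j$. If $y\in V$, then $\beta=0$, so (a) holds too.

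For (c), let $\alpha$ be the offset that the table assigns to $W$. Choose $\delta$, then $\sigma$, then $\tau$ to serve both spaces. Step 1 for $W$ gives a variable $B$, taken independent of everything else. Add $\varepsilon_4=B+\tau\zeta_4$ to $X$, where $\zeta_4$ is a further independent standard Gaussian. The mixtures remain independent given $S$, and steps 3 and 4 apply to each of them. $\square$

## B Proofs of the Sharpness Results and Extensions

Let $f_j$ be the characteristic function of $\varepsilon_j$. Near the origin put $\theta_j=\log f_j$, and write $\partial=-i\,d/dt$. When $\mathbb E|Y|^n<\infty$, set
$$m_n(t)=\frac{\mathbb E[Y^ne^{itX}]}{\mathbb Ee^{itX}},\qquad\kappa_n(t)=\sum_{j:\,a_j\ne0}a_j^n(\partial^n\theta_j)(b_jt).$$
Differentiating $\mathbb Ee^{i(tX+uY)}=\exp\sum_j\theta_j(b_jt+a_ju)$ at $u=0$ shows that the $m_n$ and $\kappa_n$ obey the usual moment–cumulant relations. If $\mathbb E(Y^n\mid X)$ is constant, so is $m_n$.

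### B.1 Proof of Proposition 4.4

(i) Suppose $Y\perp_V X$ for this space, and define $d\mathbb Q=e^{cY}d\mathbb P/\mathbb Ee^{cY}$. The density factorizes, so the sources are independent under $\mathbb Q$. They remain non-Gaussian, because the inverse tilt of a Gaussian is Gaussian. Those with $a_j\ne0$ have finite variance since $\mathbb E_{\mathbb Q}Y^2<\infty$, and the others keep their laws. For $n=1,2$,
$$\mathbb E_{\mathbb Q}(Y^n\mid X)=\frac{\mathbb E(Y^ne^{cY}\mid X)}{\mathbb E(e^{cY}\mid X)}$$
is constant. By Theorem 2.3, no source is shared.

(ii) The functions $m_1=\kappa_1=\mu$, $m_3$, $m_4$ and $m_6$ are constant near zero. If exactly one source is shared, constancy of $\kappa_1$ makes its $\theta_j$ linear, contradicting Lemma 2.2.

Suppose both sources are shared, and rescale them so that $b_1=b_2=1$. Differentiating $\kappa_1$ gives $a_1\partial^2\theta_1=-a_2\partial^2\theta_2$. At $t=0$ this shows $a_1a_2<0$. With $w=\kappa_2$ we obtain
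$$a_1\partial^2\theta_1=\frac{w}{a_1-a_2},\qquad\kappa_n=\frac{a_1^{n-1}-a_2^{n-1}}{a_1-a_2}\,\partial^{n-2}w\qquad(2\le n\le6).$$
It suffices to show that $w$ is constant, since Lemma 2.2 then makes $\varepsilon_1$ Gaussian. We have
$$m_3=(a_1+a_2)\,\partial w+3\mu w+\mu^3,\qquad m_4=\kappa_4+4\mu\kappa_3+3w^2+6\mu^2w+\mu^4 .$$

If $a_1+a_2\ne0$, then $\partial w$ is an affine function of $w$, and hence so is $\partial^2w$. Thus $m_4$ is a quadratic in $w$ with leading coefficient $3$. The continuous function $w$ takes at most two values and is constant. If $a_1+a_2=0$ and $\mu\ne0$, the formula for $m_3$ shows directly that $w$ is constant.

In the remaining case $\mu=0$, and we may rescale $Y$ so that $a_1=-a_2=1$. The odd cumulants vanish, and $\kappa_n=\partial^{n-2}w$ for even $n$. So
$$\partial^2w+3w^2=c,\qquad c=\mathbb EY^4>0 .$$
This equation has the first integral $(\partial w)^2+2w^3-2cw=c'$. Differentiating the equation twice and substituting gives
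$$\partial^4w=-6(\partial w)^2-6w\,\partial^2w=30w^3-18cw-6c' .$$
Therefore
$$m_6=\partial^4w+15w\,\partial^2w+15w^3=-3cw-6c' .$$
As $c>0$, the function $w$ is constant. $\square$

### B.2 Proof of Theorem 4.5

The criterion $C_l$ is the integral of $|\mathbb Ee^{i(tX+\omega Y)}-\mathbb Ee^{itX}\,\mathbb Ee^{i\omega Y}|^2$ against a Gaussian measure in $t$ and $\Lambda$ in $\omega$. By continuity it vanishes exactly when
$$\prod_jf_j(b_jt+a_j\omega)=\prod_jf_j(b_jt)f_j(a_j\omega)\qquad(t\in\mathbb R,\ \omega\in\operatorname{supp}\Lambda). \tag{7}$$

Suppose $\operatorname{supp}\Lambda\cap(-\rho,\rho)\subset\{0\}$ for some $\rho>0$. Let $A$ have density proportional to $(\sin(\rho y/8)/y)^4$. It is non-Gaussian with finite variance, and its characteristic function vanishes outside $[-\rho/2,\rho/2]$. Take an independent fair Bernoulli variable $X$ and put $Y=X+A$. Then (7) holds, although $X$ and $Y$ are correlated.

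Conversely, suppose (7) holds and nonzero points $\omega_n\in\operatorname{supp}\Lambda$ tend to zero. Assume the set $J$ of shared sources is nonempty. For $j\in J$ put $c_j=a_j/b_j$ and $R_j(t)=\log|f_j(b_jt)|^2$, which is continuous near zero. For $t$ in a fixed small interval and $n$ large, the factors outside $J$ cancel in (7). Adding the resulting equations at $\omega_n$ and $-\omega_n$ gives
$$\sum_{j\in J}\frac{R_j(t+c_j\omega_n)+R_j(t-c_j\omega_n)-2R_j(t)}{\omega_n^2}=\frac2{\omega_n^2}\sum_{j\in J}R_j(c_j\omega_n).$$
The right side does not depend on $t$. The left side converges, as a distribution, to the second derivative of $\sum_Jc_j^2R_j$. That derivative is therefore constant, and $\sum_Jc_j^2R_j$ is a polynomial of degree at most two near zero.

By Lemma 2.2, $|f_j|^2$ is Gaussian for each $j\in J$. Cramér's theorem makes $\varepsilon_j$ Gaussian, a contradiction. No moments were used. $\square$

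### B.3 Proof of Theorem 4.6

*Sufficiency.* Replace $X$ by a scalar projection that annihilates none of the nonzero $b_j$. Apply $m_2=\kappa_2+\kappa_1^2$ to each coordinate of $Y$ and sum. The hypotheses then show that $\sum_j\|a_j\|^2\theta_j''(b_jt)$ is constant near zero. Hence the sum of $\|a_j\|^2b_j^{-2}\theta_j(b_jt)$ over the shared sources is a polynomial of degree at most two. By Lemma 2.2, no source is shared.

*Lower bound.* Let $G:\mathbb R^d\to\mathbb R^d$ be continuous. Let $A$ have independent coordinates uniform on $[0,1]$, and put $\tilde G(y)=\mathbb EG(y+A)$.

Suppose first that $\tilde G(y)=\tilde G(y')$ for some $y\ne y'$. Take an independent fair Bernoulli variable $X$ and put $Y=(y'-y)X+(y+A)$. This pair is dependent, and $\mathbb E[G(Y)\mid X]$ is constant.

Now suppose $\tilde G$ is injective, and consider maps from the unit sphere to $\mathbb R^d\setminus\{0\}$. The family $v\mapsto\tilde G(v)-\tilde G(-sv)$, $0\le s\le1$, joins $\tilde G(v)-\tilde G(0)$ to an odd map. If the family
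$$v\mapsto(1-p)\tilde G(v)+p\,\tilde G(-v)-\tilde G(0),\qquad0\le p\le\tfrac12, \tag{8}$$
never vanished, it would join the same map to an even one. This is impossible, since odd maps have odd degree by Borsuk's theorem and even maps have even degree. For $d=1$, use the intermediate value theorem. So (8) vanishes at some unit vector $v$ and some $p\in(0,\frac12]$.

Take $B_1\sim\mathrm{Bernoulli}(1-p)$ and $B_2\sim\mathrm{Bernoulli}(\frac12)$, independent of each other and of $A$. Put
$$X=B_1+B_2,\qquad Y=(B_1-B_2)v+A .$$
If $X\in\{0,2\}$, then $B_1-B_2=0$. If $X=1$, then $B_1-B_2$ equals $1$ or $-1$ with probabilities $1-p$ and $p$. So $\mathbb E[G(Y)\mid X]=\tilde G(0)$ in every case. However, $\mathbb V\mathrm{ar}(v\cdot Y\mid X)$ is not constant, so the pair is dependent. $\square$
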